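# Sharp rates for vanishing acceleration costs: monotone mean field games with bounded costs and control problems with Hölder potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean field games in which the acceleration has weight $\varepsilon$ and all other costs are bounded. Cannarsa and Mendico stated that the value function converges at rate $\sqrt\varepsilon$, and asked for the rate of the distribution of players. We show that the rate $\sqrt\varepsilon$ fails, even for analytic data without coupling. For cocoercive costs that are semiconcave in the position and have compactly supported static equilibria, the value converges at rate $\varepsilon^{1/10}$, locally and before the final time. An analytic example attains this rate. For monotone costs with a nondegenerate equilibrium made of finitely many atoms with nonzero velocities, the distribution converges at the exact order $\varepsilon^{1/10}$ in the time-integrated bounded Lipschitz distance, and does not converge in the time-integrated Wasserstein distance. Finally, for uncoupled costs $\frac12|v|^2+V(x)$ with $V$ bounded and $\alpha$-Hölder, the optimal exponent in dimension $d\ge2$ is $\min\{\frac12,\frac{\alpha}{2-\alpha}\}$.

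## 1. Introduction

Mean field games of acceleration with a uniformly convex running cost reduce to first-order games as the price of acceleration vanishes [10]. Much less is understood about the speed of this reduction, or about costs that do not grow with the velocity. The system in question is

$$
\begin{cases}
-\partial_tu^\varepsilon+\frac1{2\varepsilon}|\partial_vu^\varepsilon|^2-v\cdot\partial_xu^\varepsilon=L_0(x,v,\mu^\varepsilon_t),\\
\partial_t\mu^\varepsilon_t+v\cdot\partial_x\mu^\varepsilon_t-\frac1\varepsilon\operatorname{div}_v(\mu^\varepsilon_t\,\partial_vu^\varepsilon)=0,\\
\mu^\varepsilon_0=\mu_0,\qquad u^\varepsilon(T,x,v)=g(x,m^\varepsilon_T)
\end{cases}\tag{1.1}
$$

on $[0,T]\times\mathbb R^{2d}$, where $m^\varepsilon_t$ is the space marginal of $\mu^\varepsilon_t$. Cannarsa and Mendico [4, Theorem 3.2] state that

$$|u^\varepsilon-u^\eta|\le C_R(\sqrt\varepsilon-\sqrt\eta),\qquad \varepsilon\ge\eta>0,\quad |v|\le R,\tag{1.2}$$

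whenever $L_0$ is bounded and uniformly continuous in the measure, and $g$ is bounded and continuous. They leave the rate for $\mu^\varepsilon$ open [4, Remark 3.1].

We show that (1.2) is false under these hypotheses. For a bounded cost the Hamiltonian $\sup_v\{p\cdot v-L_0\}$ is infinite at every $p\ne0$, so in the limit the players relocate for free. In the monotone games considered here, the limit is a static game on phase space. Our results are as follows.

- Suppose that the costs are cocoercive, that $L_0$ is semiconcave in $x$, and that compactly supported static equilibria exist. Then $u^\varepsilon$ converges at rate $\varepsilon^{1/10}$, locally uniformly for $t<T$ (Theorem 2.1). This rate is attained by analytic data (Theorem 3.1).
- Suppose that the costs are monotone and that the static equilibrium $\bar\mu$ consists of finitely many nondegenerate atoms with nonzero velocities (Assumption 2.2). Then
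$$c\,\varepsilon^{1/10}\le\int_0^T\mathbf d(\mu_t^\varepsilon,\bar\mu)\,dt\le C\varepsilon^{1/10}$$
for the bounded Lipschitz distance $\mathbf d$. The same integral for the Wasserstein distance $W_1$ does not tend to zero. Under an alignment condition, automatic when $d=1$, we also find the time-averaged microscopic profile of the population (Theorem 2.2).
- With one such atom and no coupling, the error in the value has exact order $\varepsilon^{1/5}$ (Corollary 3.1).

One may also read the hypothesis of [4] as applying only to $L_0-\frac12|v|^2$, in line with the model of [10]. Estimate (1.2) fails in that reading too. For uncoupled $\alpha$-Hölder potentials in dimension $d\ge2$, the rate $\sqrt\varepsilon$ holds throughout the class exactly when $\alpha\ge2/3$ (Theorem 3.2).

The exponents for bounded costs come from a simple mechanism. A player who prefers both a position and a nonzero velocity crosses the preferred position along a segment of length $r$, dashes back, and repeats. A dash costs about $\varepsilon^{1/4}r^{1/2}$. The mean excess cost is thus about $r^2+\varepsilon^{1/4}r^{-1/2}$, which is smallest for $r\approx\varepsilon^{1/10}$. Our upper bounds use such loops with a random phase. Our lower bounds use a calibration that applies to every curve.

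Mean field games were introduced in [7, 8], and we use the monotonicity argument of [8]. Control of the acceleration was introduced in [1, 3]. For rates in the vanishing viscosity limit, see [5] and its references. The loops have close relatives in the calculus of variations. Müller [11] studied sawtooth minimizers of second-order perturbations of double-well energies. A jump cost proportional to the square root of the height was derived by Alicandro, Braides and Gelli [2]. Gobbino and Picenni [6] used that cost, together with calibrations, to describe staircasing for the regularized Perona–Malik functional. Their work is the closest precedent for our uncoupled one-dimensional asymptotics. The number $\alpha/(2-\alpha)$ is the regularity exponent found by Lytchak and Yaman [9] for geodesics of Hölder metrics.

### Organization of the paper

Section 2 describes the limit problem and proves the main estimates. Section 3 applies them to the optimality of the rate for the value function, and then treats Hölder potentials. Appendix A contains the calibration inequality and the existence of equilibria.

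## 2. The singular perturbation problem

### 2.1. Setting and known results

Write $z=(x,v)$, take $0<\varepsilon\le\min\{1,T^4\}$, and set

$$\delta=\varepsilon^{1/10},\qquad \mathbf d(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ |f|\le1,\ \operatorname{Lip}f\le1\Big\}.$$

The positive constants $c,C$ never depend on $\varepsilon$.

**Assumption 2.1.** The measure $\mu_0$ has compact support, and for some $M>0$ the following hold.

- **(A1)** $L_0$ and $g$ are continuous, bounded by $M$, and $M$-Lipschitz in the measure for $\mathbf d$.
- **(A2)** $L_0(x+y,v,\mu)+L_0(x-y,v,\mu)-2L_0(x,v,\mu)\le M|y|^2$.
- **(A3)** $\int(L_0(z,\mu)-L_0(z,\nu))\,d(\mu-\nu)\ge0$, and likewise for $g$.
- **(A4)** There are compactly supported probability measures $\bar\mu$ and $\bar m_T$, the *static equilibria*, such that
$$\operatorname{spt}\bar\mu\subset\operatorname{argmin}L_0(\cdot,\bar\mu),\qquad \operatorname{spt}\bar m_T\subset\operatorname{argmin}g(\cdot,\bar m_T).$$

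Since $\mathbf d\le W_1$, condition (A1) implies the hypotheses of [4, Theorem 3.2].

We use the Lagrangian formulation of [3]. Given a probability $P^\varepsilon$ on $C^1([0,T];\mathbb R^d)$, let $\mu_t^\varepsilon$ be the law of $(\gamma(t),\dot\gamma(t))$ and put

$$u^\varepsilon(t,z)=\inf_{\substack{\gamma\in H^2\\(\gamma(t),\dot\gamma(t))=z}}\Big\{\int_t^T\Big(\frac\varepsilon2|\ddot\gamma|^2+L_0(\gamma,\dot\gamma,\mu_s^\varepsilon)\Big)ds+g(\gamma(T),m_T^\varepsilon)\Big\}.$$

We call $P^\varepsilon$ an *equilibrium* if $\mu^\varepsilon_0=\mu_0$ and almost every curve is optimal for its initial state. This includes the solutions of (1.1) considered in [10], which are transported by the optimal flow. Equilibria exist by Lemma A.2, and our results hold for any choice of them.

Define

$$u^0(t)=(T-t)\min L_0(\cdot,\bar\mu)+\min g(\cdot,\bar m_T),\qquad \ell=L_0(\cdot,\bar\mu)-\min L_0(\cdot,\bar\mu),$$

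$$E_\varepsilon(\gamma)=\int_0^T\Big(\frac\varepsilon2|\ddot\gamma|^2+\ell(\gamma,\dot\gamma)\Big)dt,\qquad \mathcal M(\mu)=\int\big(L_0(z,\mu)-L_0(z,\bar\mu)\big)\,d(\mu-\bar\mu).$$

We measure the distance from the static game by a sum of three nonnegative terms:

$$\mathcal G_\varepsilon=\int E_\varepsilon\,dP^\varepsilon+\int_0^T\mathcal M(\mu_t^\varepsilon)\,dt+\int g(x,m_T^\varepsilon)\,d(m_T^\varepsilon-\bar m_T).$$

Since almost every curve is optimal and $\int\ell\,d\bar\mu=0$,

$$\mathcal G_\varepsilon=\int u^\varepsilon(0,z)\,d\mu_0-\int_0^T\!\!\int L_0(z,\mu^\varepsilon_t)\,d\bar\mu\,dt-\int g(x,m_T^\varepsilon)\,d\bar m_T.\tag{2.1}$$

We also recall that a curve joining $(x,v)$ to $(x',v')$ in time $h$ satisfies

$$\int_0^h|\ddot\gamma|^2\ge\frac{12}{h^3}\Big|x'-x-h\frac{v+v'}2\Big|^2+\frac{|v'-v|^2}{h},\tag{2.2}$$

with equality for the cubic interpolant. This follows by projecting $\ddot\gamma$ onto affine functions in $L^2(0,h)$.

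### 2.2. Rate of convergence

#### 2.2.1. General monotone case

We say that $L_0$ is *cocoercive* if

$$\|L_0(\cdot,\mu)-L_0(\cdot,\nu)\|_\infty^2\le C\int\big(L_0(z,\mu)-L_0(z,\nu)\big)\,d(\mu-\nu),$$

and similarly for $g$. By the Cauchy–Schwarz inequality, this holds for

$$L_0(z,\mu)=L(z)+\int K(z,z')\,\mu(dz')\tag{2.3}$$

when $K$ is a bounded, continuous, symmetric, positive semidefinite kernel.

**Theorem 2.1.** *Under Assumption 2.1 the following hold.*

*(i) $\mathcal G_\varepsilon\le C\varepsilon^{1/5}$.*

*(ii) If $L_0$ and $g$ are cocoercive, then for every $R>0$*

$$|u^\varepsilon(t,z)-u^0(t)|\le C_R\,\varepsilon^{1/10}\qquad\text{for } |z|\le R,\quad 0\le t\le T-\varepsilon^{1/4}.$$

*Proof.* **Step 1: loops with a random phase.** Suppose that each $z\in\operatorname{spt}\bar\mu$ is assigned, measurably, a periodic $H^2_{\rm loc}$ curve $\Gamma_z$ with $|\Gamma_z|\le C$ and $|\dot\Gamma_z|\le C\delta^{-2}$. Writing $\langle\cdot\rangle$ for the mean over a period, set

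$$\Theta(z,\mu)=\Big\langle\frac\varepsilon2|\ddot\Gamma_z|^2+L_0(\Gamma_z,\dot\Gamma_z,\mu)\Big\rangle-L_0(z,\mu).$$

Fix $|z_0|\le R$ and $t\le T-\varepsilon^{1/4}$, and let $h=\varepsilon^{1/4}/2$. Draw $z$ from $\bar\mu$, draw $y$ from $\bar m_T$, and draw $\omega$ uniformly in a period of $\Gamma_z$. On $[t+h,T-h]$ follow $\Gamma_z(\cdot+\omega)$. Join this piece by cubics to $z_0$ at time $t$ and to $(y,0)$ at time $T$. By (2.2), the two cubics cost at most

$$C_R\big(h+\varepsilon h^{-3}+\varepsilon\delta^{-4}h^{-1}\big)\le C_R\varepsilon^{1/4}.$$

At each intermediate time the phase is uniform. Taking the expected cost therefore gives

$$u^\varepsilon(t,z_0)\le\int_t^T\!\!\int(L_0+\Theta)(z,\mu_s^\varepsilon)\,d\bar\mu\,ds+\int g(y,m_T^\varepsilon)\,d\bar m_T+C_R\varepsilon^{1/4}.\tag{2.4}$$

No time regularity of $\mu^\varepsilon_s$ is needed here. By (2.1),

$$\mathcal G_\varepsilon\le\int_0^T\!\!\int\Theta(z,\mu_s^\varepsilon)\,d\bar\mu\,ds+C\varepsilon^{1/4}.\tag{2.5}$$

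**Step 2: choice of the loops.** Let $\Gamma_z(s)=x+sv$ for $|s|\le\delta/2$, and close the loop in phase space by a cubic of duration $\delta^3$. On the cubic the speed is $O(\delta^{-2})$, and the acceleration costs $O(\varepsilon\delta^2\delta^{-9})=O(\delta^3)$. The cubic occupies a fraction at most $\delta^2$ of the period. On the straight part, (A2) bounds the mean of $L_0$ by $L_0(z,\mu)+C\delta^2$. Hence $\Theta\le C\delta^2$ for all $\mu$, and (2.5) gives (i).

**Step 3: the value function.** By cocoercivity and (i),

$$\Delta:=\int_0^T\|L_0(\cdot,\mu_s^\varepsilon)-L_0(\cdot,\bar\mu)\|_\infty\,ds+\|g(\cdot,m_T^\varepsilon)-g(\cdot,\bar m_T)\|_\infty\le C\delta.$$

Estimate (2.4) gives $u^\varepsilon\le u^0+\Delta+C_R\delta^2$. Bounding each cost below by its infimum gives $u^\varepsilon\ge u^0-\Delta$. ∎

**Remark 2.1.** For (2.3), $\mathcal M(\mu)^{1/2}$ is the kernel seminorm of $\mu-\bar\mu$. Part (i) thus gives the rate $\varepsilon^{1/10}$ for the distribution in this seminorm, in $L^2(0,T)$, whether or not $\bar\mu$ is atomic.

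#### 2.2.2. Nondegenerate case

We now show that the scale $\delta$ is forced on every equilibrium when the minima of $\ell$ are nondegenerate and have nonzero velocities.

**Assumption 2.2.** In addition to Assumption 2.1, we require the following.

- **(B1)** The first and second derivatives of $L_0$ in $z$ are bounded and jointly continuous in $(z,\mu)$.
- **(B2)** The zero set $Z$ of $\ell$ consists of points $z_i=(x_i,v_i)$, $1\le i\le N$, with distinct $x_i$ and with $v_i\neq0$. Moreover $\ell(z)\ge c\min\{1,\operatorname{dist}(z,Z)^2\}$.
- **(B3)** $\ell(x,v)$ has a limit $A_i$ as $x\to x_i$ and $|v|\to\infty$.
- **(B4)** There are bounded Lipschitz functions $\phi_i$, equal to $1$ at $z_i$ and to $0$ on $Z\setminus\{z_i\}$, such that $\mathcal M(\mu)\ge c\sum_i|\int\phi_i\,d(\mu-\bar\mu)|^2$ for all $\mu$.

For $N=1$, condition (B4) holds with $\phi_1=1$. For (2.3) with $K$ Lipschitz, it holds whenever the matrix $(K(z_i,z_j))$ is invertible: take $\phi_i$ in the span of the functions $K(\cdot,z_j)$. Gaussian kernels are an example.

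Put $p_i=\bar\mu(\{z_i\})$, $e_i=v_i/|v_i|$ and $\kappa_i=\frac43(18A_i^3)^{1/4}$. Define the positive definite matrix $Q_i$ by

$$Q_i\xi\cdot\xi=\min_{w\in\mathbb R^d}D^2\ell(z_i)(\xi,w)\cdot(\xi,w),$$

and write the minimizer as $w=S_i\xi$. Fix disjoint closed balls of a common radius $r_0\le1$ around the points $x_i$. Restrict $\frac1T\int_0^Tm_t^\varepsilon\,dt$ to the $i$-th ball, and let $\rho_i^\varepsilon$ be its image under $x\mapsto(x-x_i)/\delta$.

**Theorem 2.2.** *Under Assumption 2.2 the following hold.*

*(i) For all small $\varepsilon$,*

$$c\,\varepsilon^{1/5}\le\mathcal G_\varepsilon\le C\varepsilon^{1/5},\qquad c\,\varepsilon^{1/10}\le\int_0^T\mathbf d(\mu_t^\varepsilon,\bar\mu)\,dt\le C\varepsilon^{1/10}.$$

*(ii) $\displaystyle\liminf_{\varepsilon\to0}\int_0^TW_1(\mu_t^\varepsilon,\bar\mu)\,dt\ge T\sum_ip_i|v_i|>0$.*

*(iii) Suppose also that $Q_ie_i=k_ie_i$ for some numbers $k_i$, as is always the case when $d=1$. Set*

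$$r_i=\Big(\frac{6\kappa_i|v_i|}{k_i}\Big)^{2/5},\qquad c_i=\frac5{24}k_ir_i^2.$$

*Then $\varepsilon^{-1/5}\mathcal G_\varepsilon\to T\sum_ip_ic_i$. Moreover $\rho_i^\varepsilon$ converges weakly to $p_i$ times the uniform probability on the segment $\{se_i:|s|\le r_i/2\}$.*

*Proof.* **Step 1: upper bounds.** If $|f|\le1$ and $\operatorname{Lip}f\le1$, then $|f-\sum_if(z_i)\phi_i|\le C\min\{1,\operatorname{dist}(\cdot,Z)\}$. By (B2) and (B4),

$$\mathbf d(\mu,\bar\mu)^2\le C\Big(\int\ell\,d\mu+\mathcal M(\mu)\Big).$$

Theorem 2.1(i) now gives

$$\int_0^T\mathbf d(\mu^\varepsilon_t,\bar\mu)^2\,dt\le C\delta^2,\tag{2.6}$$

and both upper bounds in (i) follow. In particular $\hat\mu^\varepsilon:=\frac1T\int_0^T\mu^\varepsilon_t\,dt$ converges weakly to $\bar\mu$.

By (B2), the measures $\rho_i^\varepsilon$ have bounded second moments. Every sequence $\varepsilon\to0$ thus has a subsequence along which $\rho_i^\varepsilon\rightharpoonup\rho_i$, with $\rho_i$ of mass $p_i$, and $\mathcal G_\varepsilon/(T\delta^2)\to G<\infty$. It suffices to argue along such subsequences.

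**Step 2: a lower bound for $G$.** Call $f\in C_c(\mathbb R)$ *admissible* if $f\ge0$ and $\int_If\le|I|^{1/2}$ for every interval $I$. We claim that, for all admissible $f_i$,

$$G\ge\sum_i\int\Big(\frac12Q_i\xi\cdot\xi+\kappa_i|v_i|f_i(e_i\cdot\xi)\Big)\rho_i(d\xi).\tag{2.7}$$

Fix $\theta\in(0,1)$. Take $R>1+\max_i|v_i|$ and a cutoff $\zeta$ supported in $B_{r_0}$ as in Lemma A.1. Split $E_\varepsilon$ according to whether $|\dot\gamma|>R$ or $|\dot\gamma|\le R$.

By that lemma, the first part contributes to $\mathcal G_\varepsilon/(T\delta^2)$ at least

$$\theta\sum_i\kappa_i\int_{|v|\le R}\zeta(x-x_i)\,f_i\Big(\frac{e_i\cdot(x-x_i)}\delta\Big)\,e_i\cdot v\;d\hat\mu^\varepsilon-C\delta.$$

The integrands are bounded, and the part of $\hat\mu^\varepsilon$ over the $i$-th ball concentrates at $z_i$. So this expression tends to $\theta\sum_i\kappa_i|v_i|\int f_i(e_i\cdot\xi)\,d\rho_i$.

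For the second part, we have $\ell(z)\ge\frac\theta2Q_i(x-x_i)\cdot(x-x_i)$ in a small neighborhood of $z_i$. Restricting $\hat\mu^\varepsilon$ to that neighborhood does not change the limit $\rho_i$. By lower semicontinuity, the second part contributes at least $\frac\theta2\sum_i\int Q_i\xi\cdot\xi\,d\rho_i$ in the limit. Letting $\theta\to1$ proves (2.7).

**Step 3: lower bounds in (i).** For $s>0$, choose a continuous $f$ supported in $[-2s,2s]$, with $0\le f\le(4s)^{-1/2}$ and $f=(4s)^{-1/2}$ on $[-s,s]$. This function is admissible. Letting $s\to0$ in (2.7) shows that $\rho_i(\{0\})=0$ for every $i$. Then (2.7) with $f_i=0$ gives $G>0$.

Testing $\mathbf d$ with $\min\{\delta,\min_j|x-x_j|\}$ gives

$$\frac1{T\delta}\int_0^T\mathbf d(\mu_t^\varepsilon,\bar\mu)\,dt\ge\sum_i\int\min\{1,|\xi|\}\,d\rho_i^\varepsilon.$$

The right side has a positive limit, which completes (i).

**Step 4: proof of (ii).** Let $f\in C_c(\mathbb R;[0,1])$ have primitive $F$, and set

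$$\psi(x)=\delta\sum_i\zeta(x-x_i)F\big(e_i\cdot(x-x_i)/\delta\big).$$

Then $|\psi|\le C\delta$ and $|D\psi|\le1+C\delta$. Integrating $\frac d{dt}\psi(\gamma)$ gives $\int D\psi\cdot v\,d\hat\mu^\varepsilon=O(\delta)$.

For $R>R_0:=\max_i|v_i|$, the contribution of $\{|v|\le R\}$ to this integral tends to $\sum_i|v_i|\int f(e_i\cdot\xi)\,d\rho_i$. The contribution of $\{|v|>R\}$ must cancel it. Letting $f\uparrow1$, we obtain

$$\liminf\int_{|v|>R}|v|\,d\hat\mu^\varepsilon\ge\sum_ip_i|v_i|.$$

Now test $W_1$ with $(|v|-R_0)_+$. This function vanishes on $Z$ and is at least $(1-R_0/R)|v|$ for $|v|>R$. Letting $R\to\infty$ proves (ii).

**Step 5: optimal loops.** Assume the hypothesis of (iii). Then $r_i$ is the unique minimizer of $\kappa_i|v_i|r^{-1/2}+k_ir^2/24$, and the minimum is $c_i$. We apply (2.5) with

$$\Gamma_{z_i}(s)=x_i+sv_i+\tfrac12s^2S_iv_i,\qquad|s|\le\frac{r_i\delta}{2|v_i|},$$

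closed by a cubic of duration $h_i=(18r_i^2/A_i)^{1/4}\delta^3$. In this step, $o(\cdot)$ refers to the limit $(\varepsilon,\mu)\to(0,\bar\mu)$.

On the first arc, $(\Gamma,\dot\Gamma)=z_i+s(v_i,S_iv_i)+O(s^2)$, and the mean acceleration cost is $O(\varepsilon)$. Expand $L_0(\cdot,\mu)$ at $z_i$ using (B1). The term linear in $s$ has mean zero, and $D_zL_0(z_i,\mu)=o(1)$. So the mean of $L_0(\cdot,\mu)-L_0(z_i,\mu)$ on this arc is $k_ir_i^2\delta^2/24+o(\delta^2)$.

On the cubic, (2.2) gives the acceleration cost

$$(1+o(1))\,6\varepsilon r_i^2\delta^2h_i^{-3}=(1+o(1))A_ih_i/3.$$

The position stays within $C\delta$ of $x_i$. At relative time $a\in(0,1)$ the velocity is $-6a(1-a)r_i\delta h_i^{-1}e_i+O(1)$, whose norm tends to infinity. By (B3) and (A1), the integral of $L_0(\cdot,\mu)-L_0(z_i,\mu)$ along the cubic is $(A_i+o(1))h_i$.

Dividing by the period, we find

$$\delta^{-2}\Theta(z_i,\mu)=\frac{k_ir_i^2}{24}+\kappa_i|v_i|r_i^{-1/2}+o(1)=c_i+o(1).$$

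The same computation gives $\Theta\le C\delta^2$ for all $\mu$. Therefore (2.5) and (2.6) imply $G\le\sum_ip_ic_i$.

**Step 6: the profile.** Take $\varphi_i\in C_c^2(\mathbb R)$, and let $|a|$ be so small that $U_i(s)=\frac{k_i}2s^2+a\varphi_i(s)$ is convex. Define

$$c_i(a)=\inf_I\Big\{\kappa_i|v_i||I|^{-1/2}+\frac1{|I|}\int_IU_i\Big\},\qquad f_i=\frac{(c_i(a)-U_i)_+}{\kappa_i|v_i|},$$

where $I$ ranges over bounded intervals. The set $\{f_i>0\}$ is an interval. Applying the definition of $c_i(a)$ to its subintervals shows that $f_i$ is admissible.

For $a=0$ the infimum is $c_i$, attained only at $I_i=[-r_i/2,r_i/2]$. The expression in braces tends to infinity if $|I|\to0$ or if an endpoint escapes to infinity. Hence minimizing intervals converge to $I_i$ as $a\to0$, and

$$c_i(a)=c_i+\frac a{r_i}\int_{I_i}\varphi_i+o(a).$$

Since $e_i$ is an eigenvector of $Q_i$, inequality (2.7) and Step 5 yield

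$$\sum_ip_ic_i\ge G\ge\sum_i\Big(p_ic_i(a)-a\int\varphi_i(e_i\cdot\xi)\,d\rho_i+c\int|\xi-(e_i\cdot\xi)e_i|^2d\rho_i\Big).$$

Taking $a=0$ identifies $G$ and shows that $\rho_i$ is supported on $\mathbb Re_i$. Letting $a\to0$ from both sides then gives $\int\varphi_i(e_i\cdot\xi)\,d\rho_i=\frac{p_i}{r_i}\int_{I_i}\varphi_i$. ∎

**Remark 2.2.** Without the eigenvector condition we obtain the orders in (i), but we identify neither the constant nor the profile.

## 3. Applications

### 3.1. Lower bounds for the value function

**Corollary 3.1.** *Suppose that $L_0$ and $g$ do not depend on the measure, and that Assumption 2.2 holds with $N=1$. For fixed $t<T$ and $z$, the difference $u^\varepsilon(t,z)-u^0(t)$ lies between two positive multiples of $\varepsilon^{1/5}$ for small $\varepsilon$. If $e_1$ is an eigenvector of $Q_1$, it is asymptotic to $c_1(T-t)\varepsilon^{1/5}$.*

*Proof.* By (2.1), this difference equals $\mathcal G_\varepsilon$ for the game on $[t,T]$ started from the Dirac mass at $z$. Apply Theorem 2.2. ∎

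For example, let $d=1$, $\Lambda(w)=w^2/(1+w^2)$, $L_0=\Lambda(x)+\Lambda(v-1)$ and $g=0$. Then

$$u^\varepsilon(t,x,v)\sim\tfrac5{12}(T-t)(4608\,\varepsilon)^{1/5}.$$

Letting $\eta\to0$ shows that (1.2) fails. The argument in [4] rescales the fast variable and then compares two values of the parameter as if the rescaled solution did not depend on it.

A coupling of rank one can halve the exponent $1/5$.

**Theorem 3.1.** *Let $d=1$, $g=0$, $\sigma(x)=x^2(1+x^2)^{-3/2}$ and*

$$L_0(x,v,\mu)=x^2e^{-x^2}+\Lambda\big(v-e^{-x^2}\big)+(1+\sigma(x))\int\sigma(x')\,\mu(dx'dv').$$

*These costs are cocoercive and satisfy (A1)–(A4), with $u^0=0$. For every compactly supported $\mu_0$ there is $c>0$ such that, for all small $\varepsilon$, every equilibrium satisfies*

$$\inf_zu^\varepsilon(0,z)\ge c\,\varepsilon^{1/10},\qquad\int_0^T\mathcal M(\mu_t^\varepsilon)\,dt\ge c\,\varepsilon^{1/5}.$$

*Proof.* The cost has the form (2.3) with $K=(1+\sigma(x))(1+\sigma(x'))$, and its derivatives in $z$ are bounded. For every $\mu$, its only minimizer is $(0,1)$. Thus $\bar\mu$ is the Dirac mass at $(0,1)$, we have $u^0=0$, and $\ell=x^2e^{-x^2}+\Lambda(v-e^{-x^2})$.

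Put $b(t)=\int\sigma\,d\mu_t^\varepsilon\ge0$ and $B_\varepsilon=\int_0^Tb\,dt$. The total cost of a curve is

$$B_\varepsilon+E_\varepsilon(\gamma)+\int_0^T\sigma(\gamma)\,b\,dt,$$

and $\mathcal M(\mu_t^\varepsilon)=b(t)^2$. Both claims therefore follow from $B_\varepsilon\ge c\delta$. Suppose instead that $B_\varepsilon=o(\delta)$ along a sequence of equilibria. The estimates below are uniform over optimal curves starting in $\operatorname{spt}\mu_0$.

**Step 1: optimal curves have small energy.** Fix $\theta\in(0,1)$. A player can reach $(\theta/\delta,0)$ by a cubic in time $\sqrt\theta\,\delta^2$ and rest there. By (2.2), the trip adds at most $C\sqrt\theta\,\delta^2+o(\delta^2)$ to the cost $B_\varepsilon$, with $C$ independent of $\theta$. Since $\sigma(x)\le1/|x|$, resting adds at most

$$T\ell(\theta/\delta,0)+\delta B_\varepsilon/\theta=o(\delta^2).$$

As $\theta$ is arbitrary, optimal curves satisfy $E_\varepsilon(\gamma)=o(\delta^2)$.

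**Step 2: they do not travel far.** Fix $R\ge2$ larger than all initial speeds. The set $\{|\dot\gamma|>R\}$ has measure $h\le2E_\varepsilon(\gamma)$. On it, $|\dot\gamma|\le R+h^{1/2}\|\ddot\gamma\|_{L^2}$. Hence

$$\|\gamma\|_\infty\le C+h^{3/2}\|\ddot\gamma\|_{L^2}\le C+CE_\varepsilon(\gamma)^2\varepsilon^{-1/2}=o(1/\delta).$$

**Step 3: they spend little time near the origin.** Since $\ell\ge x^2/3$ for $|x|\le1$, the time spent in $\{\delta\le|x|\le1\}$ is $o(1)$. Apply Lemma A.1 with $N=1$, $x_1=0$, $e_1=1$ and an admissible $f$ that is positive on $[-1,1]$. For some $R'\ge2$ it gives

$$\int_{\{|\dot\gamma|\le R'\}}f(\gamma/\delta)\,\dot\gamma\,dt\le o(1).$$

Outside a set of times of measure $o(1)$, we have $|\dot\gamma-e^{-\gamma^2}|\le1/4$. At these times $\dot\gamma\in[1/2,5/4]$ whenever $f(\gamma/\delta)\neq0$. It follows that $\int_0^Tf(\gamma/\delta)\,dt=o(1)$. So the total time spent in $[-1,1]$ is $o(1)$.

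Finally, $\sigma(x)\ge1/(3|x|)$ for $|x|\ge1$. Steps 2 and 3 give $\int_0^T\sigma(\gamma)\,dt\ge\delta$ for small $\varepsilon$. Integrating against $P^\varepsilon$ gives $B_\varepsilon\ge\delta$, a contradiction. ∎

**Remark 3.1.** This example uses the unbounded state space, since the infimum of $\ell$ is also approached as $|x|\to\infty$. The lower bounds of Theorem 2.2 and Corollary 3.1 do not rely on this feature.

### 3.2. Hölder potentials

We now restore the kinetic term. Let $L_0=\frac12|v|^2+V(x)$, with $V$ bounded and $\alpha$-Hölder, $0<\alpha\le1$. Let $g=g(x)$ be bounded and Lipschitz. Set $\beta=\alpha/(2-\alpha)$ and

$$\bar u(t,x)=\min_{\gamma(t)=x}\Big\{\int_t^T\Big(\frac12|\dot\gamma|^2+V(\gamma)\Big)ds+g(\gamma(T))\Big\}.$$

**Theorem 3.2.** *In this uncoupled setting the following hold.*

*(i) $0\le u^\varepsilon(t,x,v)-\bar u(t,x)\le C_R\,\varepsilon^{\min\{1/2,\beta\}}$ for all $t,x$ and $|v|\le R$.*

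*(ii) If $d\ge2$ and $\alpha<2/3$, there are such $V$ and $g$ for which, for each $t<T$,*

$$\liminf_{\varepsilon\to0}\varepsilon^{-\beta}\big(u^\varepsilon(t,0,0)-\bar u(t,0)\big)>0.$$

The exponent $1/2$ cannot be improved either: for $V=g=0$ one has $u^\varepsilon=\frac{\sqrt\varepsilon}2|v|^2\tanh\frac{T-t}{\sqrt\varepsilon}$.

*Proof.* (i) The lower bound is immediate. If $T-t\le\sqrt\varepsilon$, both values are within $C_R\sqrt\varepsilon$ of $g(x)$. Otherwise let $\gamma$ be optimal for $\bar u(t,x)$.

On an interval of length $h$, let $\omega^2$ be the mean square deviation of $\dot\gamma$ from its mean. The curve is within $h\omega$ of its chord. Comparison with the chord gives $\omega^2\le C(h\omega)^\alpha$, that is, $\omega\le Ch^\beta$. By Campanato's criterion, $\dot\gamma$ is $\beta$-Hölder with a uniform constant. Comparison with the constant curve bounds the mean of $|\dot\gamma|^2$, so $|\dot\gamma|\le C$.

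Divide $[t,T]$ into equal cells of length $h\in[\sqrt\varepsilon/2,\sqrt\varepsilon]$. Let $\tilde\gamma$ be the piecewise cubic matching $(\gamma,\dot\gamma)$ at the nodes, except that its initial velocity is $v$. The excess cost on the first cell is at most $C_Rh$. On every other cell, the two velocities have the same mean $w$, and

$$|\tilde\gamma-\gamma|\le Ch^{1+\beta},\qquad|\dot{\tilde\gamma}-w|\le Ch^\beta,\qquad|\ddot{\tilde\gamma}|\le Ch^{\beta-1}.$$

The excess cost there is at most $Ch\,(h^{\alpha(1+\beta)}+h^{2\beta}+\varepsilon h^{2\beta-2})$. Since $\alpha(1+\beta)=2\beta$, summing over the cells proves (i).

(ii) It suffices to take $d=2$, since the data can be extended independently of the other coordinates. Write $x=(x_1,x_2)$.

**Step 1: a rough optimal curve.** The Weierstrass function

$$q(s)=\frac{1-2^{-\beta}}2\sum_{k\ge0}2^{-k\beta}\cos(2^ks)$$

is $\beta$-Hölder and satisfies $|q|\le1/2$. Let $w(s)=\int_0^sq(1-q^2)^{-1/2}$. The graph of $w$ has unit tangent $\tau=(\sqrt{1-q^2},q)$.

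For $a\ne0$, let $q_a$ be a standard mollification of $q$ at scale $|a|^{1-\alpha/2}$, and let $q_0=q$. For $a\neq0$ we have $|q_a-q|\le C|a|^{\alpha/2}$ and $|q_a'|\le C|a|^{\alpha-1}$. With $y=x_2-w(x_1)$, define

$$\Phi(x)=\int_0^{x_1}(1-q^2)^{-1/2}ds+\int_0^y(1-|a|)_+\,q_a(x_1)\,da.$$

This function is $C^1$ and Lipschitz. Differentiating gives

$$D\Phi=\tau(x_1)+a_1\,(-w'(x_1),1)+a_2\,(1,0),$$

where $a_1=(1-|y|)_+q_y(x_1)-q(x_1)$ and $a_2=\int_0^y(1-|a|)_+q_a'(x_1)\,da$. Thus $a_1^2+|a_2|\le C\min\{1,|y|^\alpha\}$. Because $(-w',1)$ is orthogonal to $\tau$, there is $A>0$ such that

$$\tfrac12|D\Phi|^2+\tfrac12|D\Phi-\tau(x_1)|^2\le\tfrac12+A\min\{1,|y|^\alpha\}=:V(x).$$

This $V$ is bounded and $\alpha$-Hölder. Take $g=-\Phi$. Minimizers starting at the origin, at rest if $\varepsilon>0$, stay in a ball determined by $T$, $\|V\|_\infty$ and $\operatorname{Lip}g$. We may therefore truncate $g$ at a large level without changing the values in (ii).

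The cost of a curve starting at the origin equals

$$\int_t^T\Big(\frac\varepsilon2|\ddot\gamma|^2+\frac12|\dot\gamma-D\Phi|^2+V-\frac12|D\Phi|^2\Big)ds,$$

which is at least

$$E:=\int_t^T\Big(\frac\varepsilon2|\ddot\gamma|^2+\frac14|\dot\gamma-\tau(\gamma_1)|^2\Big)ds.$$

Without the acceleration term, following the graph at unit speed costs zero. Hence $\bar u(t,0)=0$.

**Step 2: the price of smoothing it.** We must show $E\ge c\varepsilon^\beta$, so we may assume that $E$ is small. Then $\|\dot\gamma_1\|_{L^2}\le C$ and $\gamma_1(T)\ge(T-t)/2$.

Choose a power $n$ of $2$ with $1\le n\sqrt\varepsilon\le2$. Fix a nonzero $\chi\ge0$ in $C_c^\infty((0,(T-t)/2))$, and put $F(s)=\chi(s)\sin(ns)/n$. Every other frequency of $q$ is at distance at least $n/2$ from $n$. Integration by parts in those terms gives, for large $n$,

$$\int_t^Tq(\gamma_1)F'(\gamma_1)\dot\gamma_1\,ds=\int_{\mathbb R}qF'=\frac{1-2^{-\beta}}4\,n^{-\beta}\int\chi+O(n^{-1})\ge cn^{-\beta}.$$

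On the other hand,

$$\Big|\int_t^T\dot\gamma_2F'(\gamma_1)\dot\gamma_1\,ds\Big|=\Big|\int_t^T\ddot\gamma_2F(\gamma_1)\,ds\Big|\le\frac Cn\sqrt{E/\varepsilon}\le C\sqrt E.$$

The two integrals on the left differ by at most $C\|\dot\gamma_2-q(\gamma_1)\|_{L^2}\le C\sqrt E$. Hence $E\ge cn^{-2\beta}\ge c\varepsilon^\beta$. ∎

## Appendix A

The lower bounds for bounded costs rest on the following estimate. It charges a curve for the dashes that compensate its slow progress through a layer of width $\delta$. As above, $f\in C_c(\mathbb R)$ is admissible if $f\ge0$ and $\int_If\le|I|^{1/2}$ for all intervals $I$.

**Lemma A.1 (Calibration inequality).** *Let $\ell\ge0$ be continuous, with $\ell\ge a_0>0$ for all $x$ and all large $|v|$. Let $x_1,\dots,x_N$ be distinct points at which (B3) holds, and put $\kappa_i=\frac43(18A_i^3)^{1/4}$. Fix unit vectors $e_i$, admissible functions $f_i$ and $\theta\in(0,1)$.*

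*Let $R$ be sufficiently large. Let $\zeta\in C_c^\infty(\mathbb R^d;[0,1])$ equal $1$ near the origin and have sufficiently small support. Then, for all small $\varepsilon$ and all $\gamma\in H^2(0,T)$,*

$$\int_{\{|\dot\gamma|>R\}}\Big(\frac\varepsilon2|\ddot\gamma|^2+\ell(\gamma,\dot\gamma)\Big)dt\ge\theta\delta^2\sum_i\kappa_i\int_{\{|\dot\gamma|\le R\}}\zeta(\gamma-x_i)f_i\Big(\frac{e_i\cdot(\gamma-x_i)}\delta\Big)e_i\cdot\dot\gamma\,dt-C\delta^3,$$

*with $C$ independent of $\gamma$.*

*Proof.* Fix $\theta'\in(\theta,1)$. Choose $r$ small and $R$ large so that the balls $B_{2r}(x_i)$ are disjoint and, for $|v|\ge R$, we have $\ell\ge a_0$ everywhere and $\ell\ge\theta'A_i$ over $B_{2r}(x_i)$. Let $\zeta$ be supported in $B_r$. Put $F_i(s)=\int_0^sf_i$ and

$$\psi=\sum_i\psi_i,\qquad\psi_i(x)=\theta\kappa_i\delta^3\,\zeta(x-x_i)\,F_i\big(e_i\cdot(x-x_i)/\delta\big).$$

By admissibility and the identity $\delta^{5/2}=\varepsilon^{1/4}$,

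$$|\psi_i|\le C\delta^3,\qquad|D\psi_i|\le C\delta^2,\qquad[\psi_i]_{C^{1/2}}\le(\theta\kappa_i+C\delta^{1/2})\,\varepsilon^{1/4}.$$

Consider a component $(a,b)$ of $\{|\dot\gamma|>R\}$ with $|\dot\gamma(a)|=|\dot\gamma(b)|=R$. Let $h=b-a$, and let $E'$ be the integral of $\frac\varepsilon2|\ddot\gamma|^2+\ell$ over it. We claim that

$$|\psi(\gamma(b))-\psi(\gamma(a))|\le E'.\tag{A.1}$$

We may assume $E'\le2\|\psi\|_\infty\le C\delta^3$. Since $h\le E'/a_0$, the arc has length at most

$$Rh+h^{3/2}(2E'/\varepsilon)^{1/2}\le C\delta.$$

So either $\psi$ vanishes on the arc, or the arc lies in one ball $B_{2r}(x_i)$, where $\psi=\psi_i$. In the second case set $y=\gamma(b)-\gamma(a)-\frac h2(\dot\gamma(a)+\dot\gamma(b))$. By (2.2) and minimization in $h$,

$$E'\ge\theta'\big(A_ih+6\varepsilon|y|^2h^{-3}\big)\ge\theta'\kappa_i\varepsilon^{1/4}|y|^{1/2}.$$

Consequently

$$|\psi_i(\gamma(b))-\psi_i(\gamma(a))|\le[\psi_i]_{C^{1/2}}|y|^{1/2}+C\delta^2Rh\le\big(\theta/\theta'+C\delta^{1/2}\big)E'.$$

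This proves (A.1) for small $\varepsilon$.

At most two components of $\{|\dot\gamma|>R\}$ contain $0$ or $T$. Integrating $\frac d{dt}\psi(\gamma)$ and summing (A.1) over the other components gives

$$\int_{\{|\dot\gamma|\le R\}}D\psi(\gamma)\cdot\dot\gamma\,dt\le\int_{\{|\dot\gamma|>R\}}\Big(\frac\varepsilon2|\ddot\gamma|^2+\ell\Big)dt+6\|\psi\|_\infty.$$

On the left, the terms in which the derivative falls on $\zeta$ are $O(\delta^3)$. The remaining terms are those in the statement. ∎

**Lemma A.2 (Existence).** *If (A1) holds and $\mu_0$ has compact support, an equilibrium exists for every $\varepsilon>0$.*

*Proof.* We follow the fixed point argument of [3]. By comparison with a straight line, every optimal curve starting in $\operatorname{spt}\mu_0$ belongs to

$$\mathcal K=\Big\{\gamma:\ (\gamma(0),\dot\gamma(0))\in\operatorname{spt}\mu_0,\ \ \frac\varepsilon2\int_0^T|\ddot\gamma|^2\le2M(T+1)\Big\}.$$

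This set is compact in $C^1$. The probabilities on $\mathcal K$ with initial law $\mu_0$ form a nonempty compact convex set $\mathcal P$.

For $P\in\mathcal P$, let $J_P$ be the associated cost of a curve. It is lower semicontinuous, and by (A1) we have $J_{P_n}\to J_P$ uniformly when $P_n\rightharpoonup P$. Hence the map

$$P\mapsto\operatorname*{argmin}_{P'\in\mathcal P}\int J_P\,dP'$$

has nonempty convex values and a closed graph. It has a fixed point by the Kakutani–Fan–Glicksberg theorem. Comparison with a measurable selection of optimal curves shows that the fixed point is concentrated on optimal curves. ∎
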